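\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A short proof of the variance bound for a mixture of Markov jump processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Frydman and Surya that bounds from below, by an explicit block-diagonal matrix, the asymptotic covariance of the maximum likelihood estimator in a mixture of Markov jump processes. The proof starts from a pointwise inequality: the likelihood and its derivatives are locally dominated by the likelihood at one other parameter value. The statement that the likelihood integrates to one can therefore be differentiated. This gives the entries of the bound, identifies it as a covariance between two estimators, and expresses the gap in the inequality as a covariance matrix. Observation up to a fixed time and up to absorption are treated together, without product-moment formulas or martingales.

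\medskip
\noindent\textbf{keywords}: mixture of Markov jump processes, Fisher information, information loss, maximum likelihood, absorption time
\end{abstract}

\section{Introduction}

This paper gives a simpler proof of Theorem 2 in Frydman and Surya (2022). That theorem concerns the maximum likelihood estimator (MLE) in a finite mixture of Markov jump processes whose paths are observed continuously but whose regime labels are hidden. The asymptotic covariance of the MLE is the inverse of the Fisher information $J$, which is hard to evaluate. The theorem states that $J^{-1}\geq\Sigma$, meaning that $J^{-1}-\Sigma$ is positive semidefinite, for an explicit matrix $\Sigma$ that is itself an asymptotic covariance.

To describe the mixture, let $S=E\cup\Delta$ be a finite state space, in which $\Delta$ is the possibly empty set of absorbing states and $w=|E|$. The initial state $X_0$ equals $i\in E$ with probability $\pi_i>0$. A regime $R\in\{1,\dots,M\}$ is then drawn with probabilities
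\[
\phi_{i,m}=\Prob(R=m\mid X_0=i),
\]
and in regime $m$ the path $X$ is a Markov jump process with intensity matrix $Q_m=[q_{ij,m}]$. It is observed on $[0,T]$, where $T$ is either a positive constant or, if $\Delta\neq\emptyset$, the time of entry into $\Delta$. The model descends from the mover-stayer model of Blumen, \textit{et al.} (1955) and the constrained mixture of Frydman (2005).

Frydman and Surya (2022) obtain $\Sigma$ by the method that Albert (1962) used for a single process. They derive two first moments and five product moments of the path statistics, by time discretization and iterated integration, and then cancel the resulting double integrals of matrix exponentials. The product moments are worked out for fixed $T$. For the inequality they refer to the loss of information in incomplete data, for which see Orchard and Woodbury (1972) and Schervish (1995). Surya (2021) studies that loss for general models under regularity assumptions. The moment calculations can be shortened with the counting process theory in Andersen, \textit{et al.} (1993). That route calls on compensators, predictable covariations and optional stopping at an unbounded time. It leaves the blocks involving $\phi$, and the comparison with $J^{-1}$, to separate arguments.

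Our proof needs only the formula for the density of a path. By inspecting that formula we dominate the likelihood and its derivatives by another likelihood of the same model (Lemma \ref{lem:dom}). The product rule then yields all blocks of $\Sigma$ at once, for both kinds of $T$, and the inequality follows by expanding a square.

The general tools are classical. Lemma \ref{lem:diff} is the information identity in the form used for estimating functions by Godambe (1960). The final square is the argument of Fisher (1925) and Hausman (1978) that an efficient estimator is uncorrelated with its difference from a competitor. Proposition \ref{prop:lin} follows Wald (1949) and Cram\'er (1946). Domination by densities at nearby parameters is familiar for full exponential families, see Section 2.7 of Lehmann and Romano (2005). The complete-data family here is curved, and our contribution is to find a dominating density inside it and to reduce the theorem to that observation.

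Section 2 writes down the likelihoods and their scores. Section 3 proves two lemmas, expands the estimators, and then states and proves the theorem. Section 4 contains closing comments.

\section{The likelihood functions and their scores}

\subsection{The likelihood of one realization}

The parameter $\theta$ is the column vector of the $\phi_{i,m}$ with $m<M$ and the $q_{ij,m}$ with $m\leq M$, where $i\in E$ and $j\in S\setminus\{i\}$. Its dimension is $w(M|S|-1)$, which is $w(Mw-1)$ when $\Delta=\emptyset$. Put $\phi_{i,M}=1-\sum_{m<M}\phi_{i,m}$, and let $q_{i,m}=\sum_{j\neq i}q_{ij,m}$ be the exit rate from $i$. As in Frydman and Surya (2022), all $\phi_{i,m}$ and $q_{ij,m}$ are positive. These conditions define an open convex set $\Theta_+$.

For one realization, let $\Phi_m$ and $B_i$ be the indicators of $\{R=m\}$ and $\{X_0=i\}$. Let $N_{ij}$ count the jumps from $i$ to $j$, and let $T_i$ be the time spent in $i\in E$. For either kind of $T$ there are almost surely finitely many jumps. Multiplying the contributions of the successive holding times and jumps gives
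\begin{equation}\label{eq:f}
f_m(\theta)=\pi_{X_0}\,\phi_{X_0,m}\prod_{i\in E}\Big(e^{-q_{i,m}T_i}\prod_{j\neq i}q_{ij,m}^{N_{ij}}\Big)
\end{equation}
as the joint density of the path and the event $\{R=m\}$; compare Theorem 3.1 in Albert (1962). The reference measure $\mu$ is counting measure on the sequence of visited states and Lebesgue measure on the jump times. Thus
\begin{equation}\label{eq:E}
\E_\theta[g(X,R)]=\sum_{m=1}^M\int g(\cdot,m)f_m(\theta)\,d\mu .
\end{equation}
The complete likelihood is $L_c=f_R$ and the observed likelihood is $L=\sum_m f_m$. The factor $\pi_{X_0}$ has no effect on the estimation of $\theta$.

We measure the size of a path by
\[
H=1+\sum_{i\in E}\Big(T_i+\sum_{j\neq i}N_{ij}\Big).
\]
Bounds written $O(\cdot)$ are uniform over all paths and over $\theta$ in any compact subset of $\Theta_+$. By (\ref{eq:f}), each partial derivative of $\log f_m$ of order $r\geq1$ is $O(H)$. The derivatives of order $r$ of $f_m$ are therefore $O(H^r)f_m$, and those of $L$ are $O(H^r)L$. Hence
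\begin{equation}\label{eq:poly}
\partial^r\log L_c=O(H),\qquad \partial^r\log L=O(H^r).
\end{equation}

\subsection{The score functions}

Let $U$ and $V$ be the gradients of $\log L_c$ and $\log L$. Since $f_m/L$ is the conditional probability of regime $m$ given the path,
\begin{equation}\label{eq:cond}
V=\sum_m\frac{f_m}{L}\,\nabla\log f_m=\E_\theta[U\mid X].
\end{equation}
The coordinates of $U$ belonging to $\phi_{i,m}$ and $q_{ij,m}$ are
\[
U_{i,m}=B_i\Big(\frac{\Phi_m}{\phi_{i,m}}-\frac{\Phi_M}{\phi_{i,M}}\Big),\qquad
U_{ij,m}=\Phi_m\Big(\frac{N_{ij}}{q_{ij,m}}-T_i\Big).
\]
Attach to each coordinate $\theta_\alpha$ a count $a_\alpha$ and an exposure $b_\alpha$ by
\[
(a_\alpha,b_\alpha)=
\begin{cases}
(\Phi_mB_i,\;B_i), & \text{for the coordinate }\phi_{i,m},\\
(\Phi_mN_{ij},\;\Phi_mT_i), & \text{for the coordinate }q_{ij,m},
\end{cases}
\]
and let $G$ be the vector with coordinates $G_\alpha=a_\alpha-\theta_\alpha b_\alpha$. Then
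\begin{equation}\label{eq:G}
G=\Lambda(\theta)U,
\end{equation}
where the nonrandom block-diagonal matrix $\Lambda(\theta)$ has a block $[\phi_{i,m}(\delta_{mn}-\phi_{i,n})]_{m,n<M}$ for each $i\in E$, and a diagonal entry $q_{ij,m}$ for each intensity. Here $\delta$ is the Kronecker symbol. For the intensities (\ref{eq:G}) is immediate. For $\phi_{i,m}$ we may include the vanishing term $U_{i,M}=0$, and $\sum_n\phi_{i,n}=\sum_n\Phi_n=1$ gives
\[
\sum_{n=1}^M\phi_{i,m}(\delta_{mn}-\phi_{i,n})U_{i,n}=B_i(\Phi_m-\phi_{i,m}).
\]

\section{Asymptotic covariance of the maximum likelihood estimators}

\subsection{Differentiation under the expectation}

To dominate (\ref{eq:f}) on long paths, we want larger jump intensities and, at the same time, smaller exit rates. Both can be had by lowering the intensities into $\Delta$. This costs only a constant factor, because a path enters $\Delta$ at most once.

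\begin{lemma}\label{lem:dom}
For each $\theta'\in\Theta_+$ there are $\theta^*\in\Theta_+$ and $c,\varepsilon>0$ such that
\[
f_m(\theta)\leq c\,e^{-\varepsilon H}f_m(\theta^*)
\]
for all paths, all $m$, and all $\theta$ near $\theta'$. In particular, all moments of $H$ are finite.
\end{lemma}

\begin{proof}
Obtain $\theta^*$ from $\theta'$ by halving the intensities into $\Delta$ and multiplying those within $E$ by $1+\eta$, where $\eta>0$. If $\Delta\neq\emptyset$, take $\eta$ so small that every exit rate decreases. For some $\varepsilon>0$ and all $\theta$ in a small closed ball about $\theta'$, we then have
\[
q_{ij,m}\leq e^{-\varepsilon}q^*_{ij,m}\quad(j\in E),\qquad
q_{i,m}\geq q^*_{i,m}+\varepsilon\quad(\text{if }\Delta\neq\emptyset).
\]
Consider the factors of $f_m(\theta)/f_m(\theta^*)$. Each jump within $E$ contributes at most $e^{-\varepsilon}$. The mixing probability and the jump into $\Delta$, if there is one, contribute a bounded factor. If $\Delta\neq\emptyset$, the exponentials contribute at most $\exp(-\varepsilon\sum_iT_i)$. If $\Delta=\emptyset$, the same bound holds up to a constant, since $\sum_iT_i=T$ is fixed. This proves the inequality, and (\ref{eq:E}) then gives $\E_{\theta'}[e^{\varepsilon H}]\leq c$.
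\end{proof}

\begin{lemma}\label{lem:diff}
Let $g=g(\theta;X,R)$ be a column vector, continuously differentiable in $\theta$, such that $g$ and its Jacobian matrix $\partial g$ are $O(H^r)$ for some $r$. If $\E_\theta[g]$ is constant on $\Theta_+$, then
\[
\E_\theta[gU^\top]=-\E_\theta[\partial g].
\]
\end{lemma}

\begin{proof}
The integrand $gf_m$ in (\ref{eq:E}) has derivative $(\partial g+gU^\top)f_m$. By (\ref{eq:poly}) and Lemma \ref{lem:dom}, both are bounded near any given parameter by a multiple of $H^{r+1}e^{-\varepsilon H}f_m(\theta^*)$, and hence by a multiple of the integrable function $f_m(\theta^*)$. We may therefore differentiate (\ref{eq:E}) under the integral sign, and the result is zero.
\end{proof}

The choice $g=1$, followed by (\ref{eq:cond}) and (\ref{eq:G}), shows that
\begin{equation}\label{eq:mean}
\E_\theta[U]=\E_\theta[V]=\E_\theta[G]=0\qquad\text{for all }\theta\in\Theta_+ .
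\end{equation}

\subsection{Consistency and linear expansion of the MLEs}

From now on $\E$, $U$, $V$ and $G$ are evaluated at the true value $\theta^0\in\Theta_+$. The Fisher information of one path is $J=\E[-\partial V]=\E[-\partial^2\log L/\partial\theta^2]$. As the theorem is a statement about $J^{-1}$, we take $J$ to be invertible.

Let $D_m^0=\operatorname{diag}(\phi^0_{i,m},i\in E)$, let $e_i$ be the $i$th unit vector, and restrict $Q_m^0$ to $E\times E$. Then $\Prob(R=m,X_u=i)=\pi^\top D_m^0e^{uQ_m^0}e_i$ for $i\in E$. No time is spent in $E$ after absorption, so Fubini's theorem gives
\begin{equation}\label{eq:tau}
\tau_{i,m}:=\E[\Phi_mT_i]=
\begin{cases}
\int_0^T\pi^\top D_m^0e^{uQ_m^0}e_i\,du, & T\text{ fixed},\\[4pt]
\int_0^\infty\pi^\top D_m^0e^{uQ_m^0}e_i\,du, & T\text{ the absorption time}.
\end{cases}
\end{equation}
These numbers are finite by Lemma \ref{lem:dom}, and positive since $\pi_i\phi^0_{i,m}>0$. The matrix $A=\operatorname{diag}(\E[b_\alpha])$, whose diagonal entries are the $\pi_i$ and the $\tau_{i,m}$, is thus invertible. Define
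\[
W=J^{-1}V,\qquad Z=A^{-1}G .
\]
Both vectors have mean zero by (\ref{eq:mean}) and finite second moments by Lemma \ref{lem:dom}.

Consider $K$ independent realizations, marked by a superscript $k$. Let $\widehat\theta$ maximize $\sum_k\log L^k(\theta)$ over a compact set $\Theta\subset\Theta_+$. In statements about $\widehat\theta$ it is understood that $\theta^0$ is interior to $\Theta$ and that no other point of $\Theta$ gives $X$ the same law. Frydman and Surya (2022) rely on the same two conditions, through the score equation and the strict information inequality. The second is needed in any case to rule out a relabeling of the regimes.

Let $\widehat\theta_0$ be the MLE under complete information. By (\ref{eq:G}) its score equation is $\sum_k(a^k_\alpha-\theta_\alpha b^k_\alpha)=0$, so that $\widehat\theta_{0,\alpha}=\sum_ka_\alpha^k/\sum_kb_\alpha^k$. It may be defined arbitrarily when a denominator vanishes.

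\begin{proposition}\label{prop:lin}
As $K\to\infty$,
\[
\sqrt K(\widehat\theta-\theta^0)=\frac1{\sqrt K}\sum_{k=1}^KW^k+o_P(1),\qquad
\sqrt K(\widehat\theta_0-\theta^0)=\frac1{\sqrt K}\sum_{k=1}^KZ^k+o_P(1).
\]
\end{proposition}

\begin{proof}
By the central limit theorem, $K^{-1/2}\sum_kG^k$ and $K^{-1/2}\sum_kV^k$ are bounded in probability. The second expansion now follows from $\widehat\theta_{0,\alpha}-\theta^0_\alpha=\sum_kG^k_\alpha/\sum_kb_\alpha^k$ and the law of large numbers.

By (\ref{eq:poly}), applied on the convex hull of $\Theta$, the function $\log(L(\theta)/L(\theta^0))$ is Lipschitz on $\Theta$ with an integrable constant $O(H)$. The law of large numbers, applied to $H$ and on finite nets in $\Theta$, shows that its sample mean converges uniformly to its expectation. That expectation is continuous and vanishes at $\theta^0$. It is negative elsewhere on $\Theta$, by Jensen's inequality and identifiability. Hence $\widehat\theta\to\theta^0$, and the score vanishes at $\widehat\theta$ with probability tending to one. Since the third derivatives of $\log L$ are $O(H^3)$, Taylor's formula and the law of large numbers give, on that event,
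\[
0=\frac1K\sum_kV^k-\big(J+o_P(1)\big)(\widehat\theta-\theta^0).
\]
This yields the first expansion.
\end{proof}

\subsection{The lower bound}

We can now prove Theorem 2 of Frydman and Surya (2022). Covariances of estimators refer to their joint limit law after scaling by $\sqrt K$.

\begin{theorem}\label{theo:main}
Let $\Sigma$ be the block-diagonal matrix with entries
\begin{align*}
\Sigma(\phi_{r,n},\phi_{i,m})&=\delta_{ir}\,\frac{\phi^0_{i,m}(\delta_{mn}-\phi^0_{i,n})}{\pi_i},\\
\Sigma(\phi_{r,n},q_{ij,m})&=0,\\
\Sigma(q_{rv,n},q_{ij,m})&=\delta_{mn}\delta_{ir}\delta_{jv}\,\frac{q^0_{ij,m}}{\tau_{i,m}},
\end{align*}
where $\tau_{i,m}$ is given by (\ref{eq:tau}). Whether $T$ is fixed or is the absorption time,
\[
J^{-1}\geq\Sigma ,
\]
and $\Sigma$ is the asymptotic covariance between $\widehat\theta$ and $\widehat\theta_0$. More precisely,
\begin{equation}\label{eq:joint}
\sqrt K\begin{pmatrix}\widehat\theta-\theta^0\\ \widehat\theta_0-\theta^0\end{pmatrix}
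\overset{d}{\Longrightarrow}
N\left(0,\begin{pmatrix}J^{-1}&\Sigma\\ \Sigma&\Sigma\end{pmatrix}\right).
\end{equation}
\end{theorem}

\begin{proof}
The listed entries are those of the symmetric matrix $A^{-1}\Lambda(\theta^0)$, so (\ref{eq:G}) reads $Z=\Sigma U$. By (\ref{eq:poly}) and (\ref{eq:mean}), Lemma \ref{lem:diff} applies to $G$, whose Jacobian is $-\operatorname{diag}(b_\alpha)$, and to $V$. It gives $\E[GU^\top]=A$ and $\E[VU^\top]=J$, that is,
\[
\E[ZU^\top]=\E[WU^\top]=I .
\]
Multiplying on the right by $\Sigma$, we obtain
\[
\E[ZZ^\top]=\E[WZ^\top]=\Sigma .
\]
By (\ref{eq:cond}) we also have $\E[VV^\top]=\E[VU^\top]=J$, so that $\E[WW^\top]=J^{-1}$. Therefore
\begin{equation}\label{eq:gap}
J^{-1}-\Sigma=\E\big[(W-Z)(W-Z)^\top\big]\geq0 .
\end{equation}
We have also found the covariance matrix of $(W,Z)$, and (\ref{eq:joint}) follows from Proposition \ref{prop:lin} and the central limit theorem.
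\end{proof}

The first marginal of (\ref{eq:joint}) is Theorem 1 of Frydman and Surya (2022), on the asymptotic normality of $\widehat\theta$.

\begin{remark}
Frydman and Surya write $\Sigma=\operatorname{Cov}(\widehat\theta-\theta^0,\widehat\theta_0-\theta^0)$ without defining $\widehat\theta_0$. We have taken it to be the complete-data MLE, whose asymptotic covariance is the quantity evaluated in their supplement. Another candidate is the M-estimator of Surya (2021), which is one EM step started at $\theta^0$. It replaces $a_\alpha$ and $b_\alpha$ by their conditional expectations given $X$, and so replaces $Z$ by $\E[Z\mid X]$ in Proposition \ref{prop:lin}. Since $W$ is a function of $X$, the asymptotic covariance with $\widehat\theta$ is again $\E[WZ^\top]=\Sigma$. Their theorem thus holds under both readings.

For $M\geq2$, one cannot read $\Sigma$ as the asymptotic covariance of $\widehat\theta$ with itself. By (\ref{eq:gap}), this would make $Z=W$ a function of $X$. But $Z$ has the coordinates $B_i(\Phi_1-\phi^0_{i,1})/\pi_i$, which determine $\Phi_1$, while $0<\Prob(R=1\mid X)<1$.
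\end{remark}

\section{Concluding remarks}

We derived the lower bound, its entries and its interpretation as a covariance from the form of the likelihood. Identity (\ref{eq:gap}) also says what the gap measures: it is the asymptotic covariance of $\sqrt K(\widehat\theta-\widehat\theta_0)$, the scaled change in the estimate when the regime labels are revealed. The transition matrices $e^{uQ_m}$ were needed only to write the mean exposures as the integrals (\ref{eq:tau}).

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Albert, A. (1962) Estimating the infinitesimal generator of a continuous time, finite state Markov process. \textit{Annals of Mathematical Statistics} \textbf{33}, 727--753.

Andersen, P.K., Borgan, {\O}., Gill, R.D. \& Keiding, N. (1993) \textit{Statistical Models Based on Counting Processes}. Springer.

Blumen, I., Kogan, M. \& McCarthy, P.J. (1955) \textit{The Industrial Mobility of Labor as a Probability Process}. Cornell University Press.

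Cram\'er, H. (1946) \textit{Mathematical Methods of Statistics}. Princeton University Press.

Fisher, R.A. (1925) Theory of statistical estimation. \textit{Proceedings of the Cambridge Philosophical Society} \textbf{22}, 700--725.

Frydman, H. (2005) Estimation in the mixture of Markov chains moving with different speeds. \textit{Journal of the American Statistical Association} \textbf{100}, 1046--1053.

Frydman, H. \& Surya, B. (2022) Statistical inference for a mixture of Markov jump processes. arXiv:2103.02755, version dated 10 April 2022, with supplementary material.

Godambe, V.P. (1960) An optimum property of regular maximum likelihood estimation. \textit{Annals of Mathematical Statistics} \textbf{31}, 1208--1211.

Hausman, J.A. (1978) Specification tests in econometrics. \textit{Econometrica} \textbf{46}, 1251--1271.

Lehmann, E.L. \& Romano, J.P. (2005) \textit{Testing Statistical Hypotheses}, 3rd ed. Springer.

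Orchard, T. \& Woodbury, M.A. (1972) A missing information principle: theory and applications. \textit{Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability} \textbf{1}, 697--715.

Schervish, M.J. (1995) \textit{Theory of Statistics}. Springer.

Surya, B.A. (2021) Some results on maximum likelihood from incomplete data: finite sample properties and improved M-estimator for resampling. arXiv:2108.01243.

Wald, A. (1949) Note on the consistency of the maximum likelihood estimate. \textit{Annals of Mathematical Statistics} \textbf{20}, 595--601.

\endgroup
\end{document}
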